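# Strong Duality on Finite Scenario Trees: The Exact Degree of the Multipliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider convex programs on a finite scenario tree with $N$ stages. The decisions lie in arbitrary real vector spaces, and each node of stage $t$ carries $m_t$ affine equations. No closedness, compactness, recourse condition or constraint qualification is assumed. Such a program has an exact dual whose multipliers are polynomials in a large parameter. We determine the least degree that suffices for all programs with given $m_1,\dots,m_N$. It does not depend on the number of scenarios. When every $m_t$ equals $m$, it grows linearly in $N$ for $m=1$, quadratically for $m=2$, and like $(m-1)^N$ for $m\ge3$. We deduce a necessary and sufficient maximum principle, and the exact worst-case singularity degree and Hölder exponent of semidefinite programs on such trees.

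## 1. INTRODUCTION

A decision taken under uncertainty must leave the later problems solvable, whatever is observed. This requirement can force all feasible policies onto the boundary of the constraint sets. Ordinary Lagrange multipliers may then fail to give the optimal value.

The classical remedy is a hierarchy of multipliers, each infinitely more important than the next. The usual bounds on its length grow with the number of constraints, and hence with the number of scenarios. This paper finds the exact length required by multistage programs with finitely many scenarios.

### A. The Theorem of Van Slyke and Wets

Van Slyke and Wets [14] minimize a continuous convex function $c$ over a closed convex subset $U$ of a Banach space, subject to finitely many linear equations $A(u)=b$. Their Theorem (21) asserts that, if $A(U)$ is closed, the primal and dual values agree unless both problems are infeasible.

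That hypothesis is not sufficient. Let
$$P=\{(y,e,w)\mid y\ge0,\ w\ge0,\ yw\ge e^2\}$$
be the cone of positive semidefinite $2\times2$ matrices. Minimize $\max\{e,-1\}$ on $P$ subject to $y=0$. The image $[0,\infty)$ is closed and the primal value is $0$. The points $(\eta,-1,1/\eta)$, $\eta\downarrow0$, show that the dual value is $-1$. The proof in [14] overlooks that a point below the optimal value may lie in the closure of the set being separated.

Such gaps have long been understood. A finite optimal value agrees with the ordinary dual value exactly when it is lower semicontinuous in $b$; see [11, §30] and [15]. For stochastic programs, the absence of a gap and the existence of multipliers are obtained under recession, regularity or recourse conditions [9], [10].

### B. Duality without Qualification

One can dispense with such conditions by enlarging the dual. This is done by lexicographic separation [3], [7], or by the facial reduction of Borwein and Wolkowicz [1]. Related uses of infinitely large quantities appear in [2] and [5], and lexicographic conditions in linear control go back to Olech [8]. We write a hierarchy of multipliers as one polynomial. The existence of an exact dual of *some* degree is a reformulation of these results, and is not claimed as new.

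The number of reduction steps is at most the total number of equations (compare [16]). For products of cones, Lourenço, Muramatsu and Tsuchiya [6] give a bound which is a sum over the nonpolyhedral factors. Both bounds grow with the scenario tree. Tanigawa [13] relates the number of steps to the underlying graph in matrix completion, and shows that treewidth three does not bound it. Bounds independent of the number of scenarios are known for a different quantity, the Graver complexity of multistage integer programs [4].

### C. The Multistage Problem

We define a number $D=D(m_1,\dots,m_N)$ by a short recursion and prove two theorems. On every finite tree with these dimensions, the dual of degree $D$ has no gap, attains its value when that is finite, and detects infeasibility. On the other hand, there is such a program for which every smaller degree leaves a gap. For $N\ge3$ and $m_1=\dots=m_N=m$, the values are:

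| $m$ | $D$ |
|---|---|
| $1$ | $2N-3$ |
| $2$ | $2N^2-2N-1$ |
| $3$ | $15\cdot2^{N-1}-8N-8$ |
| fixed $m\ge3$ | of order $(m-1)^N$ |

A deterministic program with finite value needs degree at most $mN$. Uncertainty can therefore raise the degree exponentially in the number of stages, although no number of scenarios raises it beyond $D$.

Section 2 proves the result in linear algebra on which the bound rests. Section 3 contains the duality theorem, its sharpness, and the applications.

## 2. THE COMPRESSION OF MULTIPLIERS

### A. The Problem

Fix positive integers $m_1,\dots,m_N$ and a finite rooted tree. The root $o$ has stage $1$, the children of a node of stage $t$ have stage $t+1$, and no stage exceeds $N$. The parent of $v$ is written $v^-$. We study the problem

$$\begin{array}{ll}\text{Find}&\inf\ c(u)=\sum_v c_v(u_v)\\ \text{subject to}&W_o(u_o)=0,\\ &W_v(u_v)=T_{v^-}(u_{v^-})\quad(v\ne o),\\ &u\in U=\prod_vU_v,\end{array}\tag{1}$$

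where, for a node $v$ of stage $t$,

- $U_v$ is a nonempty convex subset of a real vector space;
- $c_v:U_v\to\mathbb R$ is convex, and includes the probability of $v$ as a factor;
- $W_v$ is an affine map into $\mathbb R^{m_t}$;
- $T_v$ is an affine map into $\mathbb R^{m_{t+1}}$, and is absent if $v$ is a leaf.

We abbreviate the equations of (1) to $G(u)=0$, where $G_o=W_o$ and $G_v=W_v-T_{v^-}$.

The case $N=1$ contains the problem to which Theorem (21) of [14] refers. The case $N=2$ contains the two-stage problem of [14] with finitely many outcomes. In a control problem, $u_v$ may contain a copy of the incoming state, and $U_v$ may express any convex constraint on state and control. Then $m_t$ is the dimension of the state.

Put $\tau_t=m_t(m_t+1)/2$ and $\alpha_N=\beta_N=0$. For $t=N,\dots,2$ define

$$\alpha_{t-1}=\max\{1,\ \tau_t-1+(m_t-1)\alpha_t\},\qquad \beta_{t-1}=\tau_t+(m_t-1)\alpha_t+\beta_t.\tag{2}$$

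Note that $m_{t+1}\le\alpha_t\le\beta_t$ for $t<N$. Let $D=m_1$ if $N=1$. Otherwise let

$$D=\beta_1+\beta_2+\max\{0,\ m_1-\gamma\},\qquad \gamma=\begin{cases}\alpha_2&\text{if }m_2\ge2,\\ \beta_2&\text{if }m_2=1.\end{cases}\tag{3}$$

### B. Balanced Systems

To each node $v$ of stage $t$ which is not a leaf, attach a copy of $\mathbb R^{m_{t+1}}$, called a *link*. It is the *output link* of $v$ and the *input link* of each child of $v$, and is *adjacent* to all these nodes. The input link of the root, called the *root link*, is a copy of $\mathbb R^{m_1}$. Nodes and links together form a tree.

Let $Z_v$ be the product of the links adjacent to $v$, and let $Z=\prod Z_v$. Write $z_v(u_v)=(W_v(u_v),T_v(u_v))\in Z_v$. Let $M$ be the subspace of those $z\in Z$ in which all nodes adjacent to a link carry the same vector there, this vector being $0$ on the root link. Thus $G(u)=0$ if and only if $z(u)\in M$.

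A linear form $\ell(z)=\sum_v\ell_v(z_v)$ is *balanced* if it vanishes on $M$. Equivalently, on each link other than the root link, the components of the adjacent $\ell_v$ add up to zero. The balanced forms are the linear combinations of the equations defining $M$. Hence they correspond to multipliers $\pi=(\pi_v)$, with $\ell(z(u))=\pi G(u)$.

A vector is *lexicographically nonnegative*, written $\ge_{\rm lex}0$, if it is zero or its first nonzero entry is positive. A sum of such vectors is again such a vector, and is zero only if every term is zero.

**(4) Definition:** A *system* of length $k$ is a sequence $\ell^1,\dots,\ell^k$ of balanced forms. Its cone at $v$ is
$$\Lambda_v=\{z_v\mid(\ell_v^1(z_v),\dots,\ell_v^k(z_v))\ge_{\rm lex}0\}.$$
The common kernel of the $\ell_v^s$ is $\Lambda_v^0=\Lambda_v\cap-\Lambda_v$. Two systems are *equivalent* if they have the same cone at every node.

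We shall show that every system is equivalent to one of length at most $D$.

### C. The Rounds

Fix a system. At each node $v$, delete from $\ell_v^1,\dots,\ell_v^k$ every form that is a linear combination of its predecessors. The remaining forms, in order, are the *rows* of $v$. They are independent and define the same cone $\Lambda_v$.

We use up the rows in rounds, advancing at as many nodes as possible in each round. This is analogous to the maximal rank rule of facial reduction [12].

Let $S_v(s)$ be the span of the rows of $v$ used in the first $s$ rounds, with $S_v(0)=\{0\}$. The first unused row $r_v$ is the *current row*. In round $s$, a balanced form $g$ is *admissible* if
$$g_v\in S_v(s-1)+\mathbb R_+r_v\quad\text{for all }v,$$
where the last term is omitted if $v$ has no current row. A node $v$ is *active* if $g_v\notin S_v(s-1)$ for some admissible $g$.

By adding admissible forms, we obtain one, $g^s$, which has this property at every active node. Each active node then uses its current row. We stop when no node is active. Let $K$ be the number of rounds performed.

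**(5) Lemma:** The system $g^1,\dots,g^K$ is equivalent to the given one.

*Proof:* Suppose that some row is never used. Take the least $i$ such that $\ell_v^i\notin S_v(K)$ for some $v$. At every such $v$, the form $\ell_v^i$ is the current row. Hence $\ell^i$ is admissible in round $K+1$ and some node is active, a contradiction.

So all rows are used. Each $g_v^s$ is either a combination of used rows, or such a combination plus a positive multiple of the next row. Therefore $g_v^1,\dots,g_v^s$ span $S_v(s)$, and the whole sequence defines $\Lambda_v$. ∎

For a link $X$ other than the root link, let $H_X(s)$ be the span of the components on $X$ of all $g_v^i$ with $i\le s$ and $v$ adjacent to $X$. For the root link, let $H_X(s)$ consist of all linear forms, for every $s\ge0$. Put $h_X(s)=\dim H_X(s)$, and say that $X$ *grows* in round $s$ if $h_X(s)>h_X(s-1)$. We have

$$\#\{i\le s\mid v\text{ is active in round }i\}=\dim S_v(s)\le\sum_{X\text{ adjacent to }v}h_X(s).\tag{6}$$

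**(7) Lemma:** Let $v$ be active in round $s\ge2$. Let $\Gamma$ be the set of nodes joined to $v$ by a path whose nodes are all active in round $s$ and whose links all grow in round $s$; in particular $v\in\Gamma$. Then some node of $\Gamma$ is active in round $s-1$.

*Proof:* Suppose not. Then $v$ is inactive in round $s-1$. By Farkas' lemma there is $z\in M$ such that every $S_w(s-2)$ vanishes at $z_w$, every row current in round $s-1$ is nonnegative at $z$, and $r_v(z_v)>0$. The nodes of $\Gamma$ have the same current rows in rounds $s-1$ and $s$. Consequently
$$\sum_{w\in\Gamma}g_w^s(z_w)>0.$$
We show that this sum is also zero.

The numbers $g_w^{s-1}(z_w)$ are nonnegative and add up to zero. Hence $g_w^i(z_w)=0$ for all $w$ and all $i\le s-1$. Add these equations over a node $w$ and its descendants. By balance, only the input component of $g_w^i$ remains, so that component vanishes at $z$. The output component then vanishes too. Thus $H_X(s-1)$ annihilates the vector which $z$ carries on $X$. This also holds for the root link, which carries $0$.

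It now suffices to show that, for each link $X$ adjacent to $\Gamma$, the components on $X$ of the $g_w^s$, $w\in\Gamma$, have their sum in $H_X(s-1)$. This is clear if $X$ does not grow in round $s$. If it grows, every adjacent node $w\notin\Gamma$ is inactive in round $s$. Then $g_w^s\in S_w(s-1)$, and its component on $X$ lies in $H_X(s-1)$. Balance on $X$ gives the assertion. ∎

### D. The Number of Rounds

Suppose $K\ge1$. Choose a node $n_K$ active in round $K$, and apply (7) repeatedly to obtain $n_{K-1},\dots,n_1$. Walk from $n_1$ to $n_2$, then to $n_3$, and so on, along the unique paths. *Charge* round $s$ to $n_s$ on arrival. Consecutive $n_s$ may coincide.

The passages through a link on the way from $n_{s-1}$ to $n_s$ are the *crossings* of round $s$. They have two properties:

- A link is crossed at most once in a round, and it grows in that round.
- A node which is left in round $s$ is active in that round, but is not charged with it.

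A *piece* is a consecutive part of this sequence of charges and crossings.

**(8) Lemma:** Let $v$ have stage $t$ and input link $X$. Consider a piece that stays among $v$ and its descendants, and suppose that $h_X(s)\le j$ for every round $s$ charged in it, where $j\ge0$. The number of its charges is at most

(i) $j+\alpha_t$, if it begins and ends at $v$;

(ii) $j+\beta_t$, if it begins or ends at $v$;

(iii) $j+2\beta_t$, in every case.

*Proof:* For a leaf, (6) gives the bound $j$. Otherwise we use backward induction on $t$. Let $Y$ be the output link of $v$, let $m=m_{t+1}$, and suppose that the piece crosses $Y$ exactly $n$ times.

Let $n=0$. If the piece stays at $v$, it has at most $j+m\le j+\alpha_t$ charges by (6). Otherwise it stays in the subtree of one child, and only (iii) is at issue. By induction it has at most $m+2\beta_{t+1}\le2\beta_t$ charges.

Let $n\ge1$. Since $Y$ grows at each crossing, $n\le m$. The crossings cut the piece into parts numbered $0,\dots,n$. Give part $i$ the *weight* $\omega_i=m-n+i$. After any round $s$ charged in part $i$, the link grows at least $n-i$ more times. Hence $h_Y(s)\le\omega_i$. The weights are distinct elements of $\{0,\dots,m\}$, so their sum is at most $\tau_{t+1}$.

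Each part lies either at $v$, or *below* $v$ in the subtree of one child. We bound their charges as follows.

- A part below $v$ with $0<i<n$ begins and ends at that child. It has at most $\omega_i+\alpha_{t+1}$ charges. Let $p\le m-1$ be the number of these parts.
- A part below $v$ with $i=0$ or $i=n$ ends or begins at that child. It has at most $\omega_i+\beta_{t+1}$ charges. Let $q\le2$ be the number of these parts.
- By (6), the parts at $v$ have together at most $j+\omega_i$ charges, where $i$ is the last of them that contains a charge, if any does.

The total is therefore at most

$$j+\tau_{t+1}+p\,\alpha_{t+1}+q\,\beta_{t+1},\tag{9}$$

and the term $j$ can be omitted if no part lies at $v$. This proves (iii). It also proves (ii), where $q\le1$.

In case (i), parts $0$ and $n$ lie at $v$, and $2\le n\le m$. We claim that $v$ receives at most $j+m-1$ charges. If its last charge precedes part $n$, the corresponding weight is at most $m-1$. Otherwise, the round of the first crossing precedes that charge. In that round $v$ is active but not charged, so the claim follows from (6).

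The parts below $v$ have distinct weights in $\{1,\dots,m-1\}$. The total is thus at most
$$j+m-1+\sum_{\omega=1}^{m-1}(\omega+\alpha_{t+1})=j+\tau_{t+1}-1+(m-1)\alpha_{t+1}\le j+\alpha_t.\qquad∎$$

**(10) PROPOSITION (Compression):** Every system is equivalent to one of length at most $D$.

*Proof:* By (5), it suffices to show that $K\le D$. If the root is a leaf, (6) gives $K\le m_1$. This settles $N=1$. For $N\ge2$ we have
$$\beta_1+\beta_2\ge m_2+2\beta_2\ge m_2+\gamma,$$
so $D\ge m_1+m_2$ and $D\ge m_2+2\beta_2$. By (6) and (8)(iii), these inequalities cover every walk that does not cross an output link of the root.

Otherwise apply (9) to the whole walk, with $v=o$ and $j=m_1$. If no part lies at the root, then
$$K\le\tau_2+(m_2-1)\alpha_2+2\beta_2=\beta_1+\beta_2.$$
If some part lies at the root, then $p\le m_2-2$ or $q\le1$. The first alternative requires $m_2\ge2$, so that $\gamma=\alpha_2$. For the second, use $\gamma\le\beta_2$. In both cases $K\le\beta_1+\beta_2+m_1-\gamma$. ∎

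## 3. DUALITY

### A. The Dual Problem

For real polynomials in $\lambda$, write $f\succeq g$ if $f(\lambda)\ge g(\lambda)$ for all sufficiently large $\lambda$. This is the lexicographic order on the coefficients. The *dual of degree $k$* is

$$\begin{array}{ll}\text{Find}&\sup\ \mu\\ \text{subject to}&c(u)+\pi(\lambda)G(u)\succeq\mu\quad\text{for all }u\in U,\end{array}\tag{11}$$

where $\mu$ is real and the entries of $\pi(\lambda)$ are polynomials of degree at most $k$. How large $\lambda$ must be may depend on $u$. For $k=0$ this is the dual of [14].

**(12) Proposition (Weak Duality):** If $u$ is feasible for (1) and $(\pi,\mu)$ is feasible for (11), then $c(u)\ge\mu$.

*Proof:* We have $G(u)=0$. ∎

Call constant multipliers $\pi^1,\dots,\pi^k$ a *reducing chain* if
$$(\pi^1G(u),\dots,\pi^kG(u))\ge_{\rm lex}0\quad\text{for all }u\in U.$$
Its *face* is the convex set of those $u\in U$ for which this vector is zero. The face contains all feasible solutions.

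To apply (10) to a chain, we shall place the origin at a feasible point. The next lemma supplies a substitute when there is none. Put $C_v=z_v(U_v)$.

**(13) Lemma:** If (1) is infeasible, there are a system and a point $\bar z\in M$ such that $C_v-\bar z_v\subset\Lambda_v$ for all $v$, and $C_v-\bar z_v$ misses $\Lambda_v^0$ for some $v$.

*Proof:* The empty system with $\bar z=0$ has the first property. Among all pairs with that property, choose one for which $\Lambda^0=\prod\Lambda_v^0$ has least dimension. Suppose that every $B_v=(C_v-\bar z_v)\cap\Lambda_v^0$ is nonempty.

The convex set $B=\prod B_v$ misses $M$. By separation in the quotient $\Lambda^0/(M\cap\Lambda^0)$, there is a nonzero linear form $f$ on $\Lambda^0$ which vanishes on $M\cap\Lambda^0$ and is nonnegative on $B$. The numbers $a_v=\inf_{B_v}f_v$ are then finite, and $\sum a_v\ge0$. Let
$$Q_v=\{z_v\in\Lambda_v^0\mid f_v(z_v)\ge a_v\}\supset B_v.$$
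Choose $p\in\prod Q_v$ and $q\in M\cap\Lambda^0$ at least Euclidean distance. They exist because both sets are polyhedra.

If $p=q$, then $0=\sum f_v(q_v)\ge\sum a_v\ge0$. Hence $f_v(q_v)=a_v$ for all $v$, and we put $g=f$. If $p\ne q$, we put $g=\langle p-q,\cdot\rangle$. This form vanishes on $M\cap\Lambda^0$. Since $p_v$ is the point of $Q_v$ nearest to $q_v$, it satisfies $g_v(z_v-q_v)\ge|p_v-q_v|^2$ on $Q_v$.

In both cases $g$ is a nonzero form on $\Lambda^0$, it vanishes on $M\cap\Lambda^0$, and $g_v(z_v-q_v)\ge0$ on $B_v$. Extend $g$ to a form on $Z$ vanishing on $M$, append it to the system, and replace $\bar z$ by $\bar z+q$. The earlier forms vanish at each $q_v$, so the first property persists. But $\Lambda^0$ has become smaller, a contradiction. ∎

**(14) Proposition:** If (1) is feasible, every reducing chain can be replaced by one of length at most $D$ with the same face. If (1) is infeasible, some reducing chain of length at most $D$ has an empty face.

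*Proof:* For a balanced form $\ell$ and any $\bar z\in M$,
$$\ell(z(u))=\sum_v\ell_v(z_v(u_v)-\bar z_v).$$
Hence a system with $C_v-\bar z_v\subset\Lambda_v$ for all $v$ gives a reducing chain. Its face consists of those $u$ for which $z_v(u_v)-\bar z_v\in\Lambda_v^0$ for all $v$. Both the inclusions and the face depend only on the cones, so they are preserved by (10).

If (1) is infeasible, use the system of (13). If $\bar u$ is feasible, take $\bar z=z(\bar u)$. Any reducing chain then satisfies the inclusions, as we see by varying one $u_v$ and keeping the other components equal to those of $\bar u$. ∎

**(15) Theorem (Strong Duality):** For any problem (1) on a finite tree, and any $k\ge D$, exactly one of the following holds:

a) The infimum in (1) is finite. Then (11) has an optimal solution, and $\max\mu=\inf c(u)$.

b) The infimum in (1) is $-\infty$. Then (11) is infeasible.

c) Problem (1) is infeasible. Then a single $\pi(\lambda)$ is feasible for (11) with every $\mu$, so that $\sup\mu=+\infty$.

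*Proof:* (a) Let $\nu$ be the infimum. Start with the empty chain, whose face is $F=U$. If $0$ is not in the relative interior of $G(F)$, there is a multiplier $\pi$ such that $\pi G$ is nonnegative and not identically zero on $F$. Appending it to the chain lowers the dimension of $G(F)$. We thus reach a face $F$ with $0\in\operatorname{ri}G(F)$. By (14), it is the face of a chain $\pi^1,\dots,\pi^K$ with $K\le D$.

The convex function
$$\phi(p)=\inf\{c(u)\mid u\in F,\ G(u)=p\}$$
has the finite value $\nu$ at the relative interior point $0$ of its domain. It is therefore proper and has a subgradient $-\pi^0$ there [11, Theorems 7.2 and 23.4]. That is, $c+\pi^0G\ge\nu$ on $F$. Put
$$\pi(\lambda)=\pi^0+\sum_{s=1}^K\lambda^{K+1-s}\pi^s.$$
For $u\in F$, the polynomial $c(u)+\pi(\lambda)G(u)$ is a constant not less than $\nu$. For $u\in U\setminus F$, it tends to $+\infty$. Hence $(\pi,\nu)$ is feasible, and it is optimal by (12).

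(b) This follows from (12).

(c) Use the same formula with $\pi^0=0$ and the chain with empty face given by (14). ∎

In particular, the fourth alternative of [14], in which both problems are infeasible, does not arise.

The left side of the constraint in (11) is the sum over the nodes of
$$L_v(u_v,\lambda)=c_v(u_v)+\pi_v(\lambda)W_v(u_v)-\Big(\sum_{w:\,w^-=v}\pi_w(\lambda)\Big)T_v(u_v).$$

**(16) Corollary (Maximum Principle):** A feasible $u^*$ is optimal for (1) if and only if there is a multiplier of degree at most $D$ such that
$$L_v(u_v,\lambda)\succeq L_v(u_v^*,\lambda)\quad\text{for all }v\text{ and all }u_v\in U_v.$$

*Proof:* We have $\sum_vL_v(u_v^*,\lambda)=c(u^*)$. The displayed inequalities hold exactly when $(\pi,c(u^*))$ is feasible for (11): add them for one direction, and vary one component for the other. Now apply (12) and (15). ∎

### B. Sharpness of the Degree

We build a program that forces a walk as long as Section 2.D allows. Its blocks are chained as in the familiar examples of large singularity degree [12].

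Certain leaves, each an only child, will be designated as *pins*. The coordinates of their input links, and those of the root link, are called *pinned*.

**(17) Definition:** A *schedule* of length $K$ consists of nodes $n_0,\dots,n_K$, none a pin, and coordinates $x_1,\dots,x_K$, where $x_s$ belongs to a link adjacent to $n_s$. Each step $s$ is of one of two kinds:

- a *move*: $n_{s-1}\ne n_s$, both nodes are adjacent to the link of $x_s$, and $x_s$ is neither pinned nor previously used;
- a *wait*: $n_{s-1}=n_s$, and $x_s$ is pinned or was used in an earlier move.

Step $s$ gives $n_s$ the row $x_s$. A move also gives $n_{s-1}$ the *exit row* $-x_s$. These rows have *date* $s$. We require that no node receive the same coordinate twice.

**(18) Lemma:** Some finite tree with dimensions $m_1,\dots,m_N$ has a schedule of length $D$.

*Proof:* For $N=1$, wait once on each coordinate of the root link. Let $N\ge2$.

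A *sweep* of an $m$-dimensional link through adjacent nodes $v_0,\dots,v_m$ proceeds as follows. For $i=1,\dots,m$, move from $v_{i-1}$ to $v_i$ on coordinate $i$, and then wait on coordinates $1,\dots,i-1$. This takes $m(m+1)/2$ steps.

We define three tours of a node $v$ of stage $t$, creating descendants as needed. A *descent* starts at $v$, an *ascent* ends at $v$, and a *round trip* does both. All three are empty if $t=N$.

For $t<N$, let $m=m_{t+1}$ and sweep the output link of $v$. Take $v_1,\dots,v_{m-1}$ to be new children, and insert a round trip of each before leaving it. The ends of the sweep depend on the tour.

- For a descent, $v_0=v$, and $v_m$ is a new child whose descent follows the sweep.
- For an ascent, $v_m=v$, and $v_0$ is a new child whose ascent precedes the sweep.
- For a round trip with $m\ge2$, take $v_0=v_m=v$ and omit the wait of $v_m$ on coordinate $1$. If $m=1$, replace the sweep by attaching a pin to $v$ and waiting once on its coordinate.

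By (2), a round trip has $\alpha_t$ steps, and the other two tours have $\beta_t$ steps.

Finally, sweep the output link of the root through $m_2+1$ new children. Use an ascent at $v_0$, round trips at the intermediate children, and a descent at the last child. The length is
$$\tau_2+(m_2-1)\alpha_2+2\beta_2=\beta_1+\beta_2.$$
The tour at $v_1$ has length $\gamma$. If $m_1>\gamma$, take the root itself as $v_1$, and replace that tour by $m_1$ waits on the root link. The length is then $D$ in either case, and no node receives a coordinate twice. ∎

Fix this schedule. For a pin, take $U_v=P$ and $W_v=0$. For any other node, let $U_v$ be a product of copies of $P$, one block for each coordinate of $Z_v$. Let $r_1,\dots,r_d$ be the rows of $v$ in order of date, and let $(y_i,e_i,w_i)$ be the block belonging to $r_i$. Define the linear map $z_v=(W_v,T_v)$ by

$$r_1(z_v)=y_1,\qquad r_i(z_v)=y_i+e_{i-1}\quad(2\le i\le d),\tag{19}$$

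and let every remaining coordinate equal the entry $e$ of its own block.

Then
$$C_v=\{z_v\mid(r_1(z_v),\dots,r_d(z_v))\ge_{\rm lex}0\}.$$
Indeed, if the first $i-1$ rows vanish, then successively $y_1=e_1=\dots=y_{i-1}=e_{i-1}=0$, and so $r_i=y_i\ge0$. Conversely, suppose that $r_i>0$ is the first nonzero row. Take the earlier blocks zero, $y_i=r_i$, and all later $y$ equal to $1$. Solve (19) for the entries $e$, and take the entries $w$ large enough. If all rows vanish, take their blocks zero.

Let $e^*$ be the entry $e$ in the block of the last row of $n_D$. It does not occur in (19). The cost is $c(u)=\max\{e^*,-1\}$.

**(20) Theorem (Sharpness):** This program has the optimal value $0$, attained at $u=0$. For every $k<D$, its dual of degree $k$ has the value $-1$. Hence $D$ cannot be lowered in (15) or (16), even for finite-dimensional closed cones $U_v$ and continuous costs.

*Proof:* Let $u$ be feasible, and suppose that all rows of date less than $s$ vanish at $z(u)$. The rows of date $s$ are then nonnegative. For a move, this gives $x_s\ge0$ and $-x_s\ge0$. For a wait, $x_s$ is already known to be zero. By induction all rows vanish. Thus $e^*=0$, and the value is $0$.

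The pair $\pi=0$, $\mu=-1$ is dual feasible. Let $(\pi,\mu)$ be any feasible pair for the dual of degree $k<D$. For $1\le s\le k$, let $\ell^s$ be the balanced form given by the coefficient of $\lambda^{k+1-s}$. Taking all components of $u$ but one equal to zero, we find
$$(\ell_v^1(z_v),\dots,\ell_v^k(z_v))\ge_{\rm lex}0\quad\text{on }C_v.$$

We claim that, if $v$ is not a pin, $\ell_v^s$ is a combination of the rows of $v$ with date at most $s$. Assume this for all indices less than $s$, and let $r$ be the first row of $v$ with date at least $s$. The form $\ell_v^s$ is nonnegative wherever the earlier rows vanish and $r>0$. Hence
$$\ell_v^s=\kappa_vr+(\text{a combination of rows of date less than }s).$$
If there is no such $r$, the same holds without the first term.

Suppose that $r$ has date $\theta>s$. The node $n_{\theta-1}$ has a row of date $\theta-1\ge s$, so $v\ne n_{\theta-1}$. Thus step $\theta$ is a move to $v$, and $r=x_\theta$. Any other row involving this coordinate has a date $\theta'\ge\theta$ and belongs to $n_{\theta'-1}$. It is preceded there by a row of date $\theta'-1\ge s$, and so it does not occur in $\ell^s$. The coordinate $x_\theta$ therefore occurs in $\ell^s$ only at $v$. Since it is not pinned, balance gives $\kappa_v=0$. This proves the claim.

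Now set the block containing $e^*$ equal to $(\eta,-1,1/\eta)$, and all other blocks equal to zero. Every row of date less than $D$ vanishes, and hence so do $\ell^1,\dots,\ell^k$. Since $G(u)=O(\eta)$, the constraint in (11) reads $-1+O(\eta)\ge\mu$. Let $\eta\downarrow0$. ∎

*Remark:* With integrable multipliers, Theorem (15) does not extend to arbitrary distributions, whatever the degree. Minimize $\max\{e,-1\}$ over $(y,e,w)\in P$, subject to $y+v(\xi)=\xi$. Here $\xi$ is uniform on $[0,1]$, and $v\ge0$ is bounded and measurable. The value is $0$.

Suppose that a dual feasible multiplier has positive degree, with integrable leading coefficient $p$. Then $E[p\,(v-\xi)]\ge0$ for all such $v$. Thus $p\ge0$ and $E[p\,\xi]\le0$, so $p=0$, a contradiction. For a multiplier of degree zero, the choice $v=\xi$ and $(y,e,w)=(\eta,-1,1/\eta)$ gives $\mu\le-1$.

### C. Special Cases

**(21) Equal dimensions:** Let $N\ge3$ and $m_t=m$ for all $t$. Then $\gamma\ge m$, so $D=\beta_1+\beta_2$. If $m=1$, then $\beta_t=N-t$. If $m\ge2$, then (2) gives
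$$\alpha_t=\Big(\frac{m(m+1)}2-1\Big)\sum_{i=0}^{N-t-1}(m-1)^i,\qquad \beta_t=\sum_{i=t}^{N-1}(\alpha_i+1).$$
The table in Section 1.C follows. For example, ten stages with a three-dimensional state give $D=7592$. Without branching there are only $30$ equations, and the dimension argument in (15)(a) gives degree at most $30$.

**(22) Application to linear control problems:** Consider $\dot x=A(s)x+a(s)$ in $\mathbb R^m$, where $A$ is continuous. The control $a$ is bounded and Borel, with values in a nonempty closed convex set $\Omega$. Time is divided into $N-1$ periods. At the end of each period the state makes an observed random jump, which has finitely many possible values. After the last jump the state must lie in a nonempty convex set $Y$. We minimize $E\int f(a(s))\,ds$, where $f$ is finite and convex.

A node $v$ is a history of jumps, with probability $p_v$ and last jump $\xi_v$; for the root, $\xi_o$ is the initial state. If $v$ is not a leaf, $u_v=(y,a)$ consists of the starting state and the control for the coming period, and $T_v$ is the state reached at its end. At a leaf, $u_v=y\in Y$. In both cases $W_v=y-\xi_v$.

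Let $\Pi_v(s,\lambda)$ solve $\dot\Pi=-\Pi A$ on the period of $v$, with final value $-\sum_{w^-=v}\pi_w(\lambda)$. Since $(\Pi_vx)^{\cdot}=\Pi_va$,
$$L_v=(\pi_v+\Pi_v^{\rm start})\,y+\int\big[p_vf(a(s))+\Pi_v(s,\lambda)a(s)\big]\,ds-\pi_v\xi_v.$$
As $y$ is free, minimality forces $\Pi_v^{\rm start}=-\pi_v$. At a leaf we take this equation as a definition.

By (16), a feasible policy is optimal if and only if there are adjoint solutions, polynomial in $\lambda$ of degree at most $D(m,\dots,m)$, such that:

- $\Pi_v^{\rm end}=\sum_{w^-=v}\Pi_w^{\rm start}$ at every node which is not a leaf;
- for almost every $s$, the control $a_v^*(s)$ minimizes $p_vf(a)+\Pi_v(s,\lambda)a$ over $\Omega$, in the order $\succeq$;
- at each leaf, the final state maximizes $\Pi_v^{\rm start}y$ over $Y$, in the same order.

It remains to justify the pointwise form of the second condition. It implies the integral form, because an integral of polynomials $\succeq0$ is $\succeq0$. Suppose that it fails on a set of positive measure. The Jankov–von Neumann theorem selects better controls measurably. On a subset of positive measure these are bounded and Borel, and the change in the integrand has a negative leading coefficient of one fixed degree. Using them on that subset violates the integral form.

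No controllability or normality is required. We do not claim that $D$ is the least possible degree for this particular class.

**(23) Application to semidefinite programs:** Let each $U_v$ be a finite product of cones of positive semidefinite matrices, and let (1) have a nonempty feasible set $\mathcal F$. Facial reduction [1] gives a reducing chain whose face is the smallest face of $U$ containing $\mathcal F$. The least length $d$ of such a chain is the *singularity degree*. By (14), $d\le D$.

Sturm's theorem [12, Theorem 3.3], applied to block diagonal matrices, states that $\operatorname{dist}(u,\mathcal F)=O(|G(u)|^{2^{-d}})$ on every bounded subset of $U$. Hence, on every such subset,

$$\operatorname{dist}(u,\mathcal F)\le\kappa\,|G(u)|^{2^{-D}}.\tag{24}$$

The constant $\kappa$ depends on the program and on the subset. The exponent depends neither on the number of scenarios nor on the sizes of the matrices.

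Both bounds are attained by the program of (20). To see this, take $0<\varepsilon<1$ and put $\eta_s=\varepsilon^{2^{1-s}}$, so that $\eta_{s+1}^2=\eta_s$. Let $\hat z\in M$ give the value $\eta_s$ to the coordinate used in a move of date $s$, and the value $0$ to all other coordinates. Define $u\in U$ block by block:

- the row $x_s$ of a move receives $(\eta_s,-\eta_{s+1},1)$;
- the row $x_s$ of a wait receives $(x_s(\hat z)+\eta_s,-\eta_{s+1},1)$;
- exit rows and pins receive $0$;
- any other coordinate $x$ receives $(1,x(\hat z),1)$.

The row $x_s$ of a move is either first at its node or follows an exit row. Every other row of date $s\ge2$ follows a block with $e=-\eta_s$. By (19), $z(u)$ therefore agrees with $\hat z$, except for an error $\varepsilon$ in one row of date $1$.

Thus $u$ stays bounded and $G(u)=O(\varepsilon)$. But $e^*=-\varepsilon^{2^{-D}}$, whereas $e^*=0$ on $\mathcal F$. No larger exponent is possible in (24), and by Sturm's theorem this program has singularity degree exactly $D$.

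## REFERENCES

[1] J. M. Borwein and H. Wolkowicz: "Regularizing the Abstract Convex Program", J. Math. Analysis and Applications, Vol. 83, 495–530, 1981.

[2] M. Dudík, R. E. Schapire and M. Telgarsky: "Convex Analysis at Infinity: An Introduction to Astral Space", arXiv:2205.03260.

[3] M. Hausner and J. G. Wendel: "Ordered Vector Spaces", Proc. Amer. Math. Soc., Vol. 3, 977–982, 1952.

[4] K.-M. Klein and J. Reuter: "Collapsing the Tower: On the Complexity of Multistage Stochastic IPs", arXiv:2110.12743.

[5] K. O. Kortanek: "Constructing a Perfect Duality in Infinite Programming", Applied Mathematics and Optimization, Vol. 3, 357–372, 1977.

[6] B. F. Lourenço, M. Muramatsu and T. Tsuchiya: "Facial Reduction and Partial Polyhedrality", SIAM J. Optimization, Vol. 28, 2018; arXiv:1512.02549.

[7] J. E. Martínez-Legaz: "Lexicographical Order and Duality in Multiobjective Programming", European J. Operational Research, Vol. 33, 342–348, 1988.

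[8] C. Olech: "Extremal Solutions of a Control System", J. Differential Equations, Vol. 2, 74–101, 1966.

[9] T. Pennanen and A.-P. Perkkiö: "Stochastic Programs without Duality Gaps", Mathematical Programming, Vol. 136, 91–110, 2012.

[10] T. Pennanen and A.-P. Perkkiö: "Dual Solutions in Convex Stochastic Optimization", arXiv:2205.15825.

[11] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, 1970.

[12] J. F. Sturm: "Error Bounds for Linear Matrix Inequalities", SIAM J. Optimization, Vol. 10, 1228–1248, 2000.

[13] S. Tanigawa: "Singularity Degree of the Positive Semidefinite Matrix Completion Problem", SIAM J. Optimization, Vol. 27, 2017; arXiv:1603.09586.

[14] R. Van Slyke and R. Wets: "Programming under Uncertainty and Stochastic Optimal Control", Boeing document D1-82-0429, Mathematical Note No. 405, 1965.

[15] R. Van Slyke and R. Wets: "A Duality Theory for Abstract Mathematical Programs with Applications to Optimal Control Theory", J. Math. Analysis and Applications, Vol. 22, 679–706, 1968.

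[16] F. Wang and H. Wolkowicz: "Singularity Degree of Non-Facially Exposed Faces", arXiv:2211.00834.
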